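# Lasso penalties recover the depth, width and inputs of sparse-input hierarchical networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the number of layers and nodes of a neural network usually takes an outer search over architectures. Feng and Simon (2020) proposed replacing that search with two $L_1$ penalties on one oversized network, which has an input filter and a skip-connection from every layer to the output (SIER-net). We prove that the proposal works for global minimizers, however many candidate layers and nodes there are. The estimator satisfies an oracle inequality with no cost for candidate depth or width. It never keeps more hidden layers than the regression function has, and it keeps exactly the right number when shallower networks cannot approximate that function. When the regression function has one hidden layer, it recovers the depth, the number of nodes and the support exactly, in high dimensions and without an incoherence or irrepresentable condition. If one block of weights is moved from the first penalty to the second, it also attains the parametric rate up to logarithms. Without this change, the best attainable in-sample squared error with $L$ candidate layers is $n^{-1/2-1/(L-1)+o(1)}$ on a high-dimensional uniform design.

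## 1 Introduction

The lasso turned subset selection in linear models into the choice of one penalty parameter, and its theory says when the selected subset is correct. For neural networks, the analogous task is to select inputs, nodes and layers together. Feng and Simon (2020) designed SIER-net for this task. They start from a deep and wide network, treat its layers and nodes as candidates, and prune them with two $L_1$ penalties.

There are two reasons to doubt that this can work. First, ReLU networks can be rescaled. A penalty that adds the norms of $k$ successive weight matrices therefore charges only the $k$-th root of their product, and unneeded layers can serve as cheap amplifiers for fitting noise. Second, an oversized network represents each function in many ways, so accurate prediction says little about which nodes are used.

Existing theory does not resolve these doubts. Feng and Simon bound the number of missed inputs for a norm-constrained estimator, and their bound grows with the candidate depth. They do not analyze the penalized estimator, or the layers and nodes it selects.

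Our goal is a selection theory for the penalized estimator in which the candidate architecture can be arbitrarily large. The mechanism is that every route from input to output passes through the filter. A route with $k$ weight matrices whose norms have product $\Pi$ costs
$$k\lambda_2(\lambda_1\Pi/\lambda_2)^{1/k}$$
after rescaling, where $\lambda_1$ penalizes the filter and $\lambda_2$ the other matrices. Fitting noise requires $\Pi$ of order roughly $n^{3/2}$. So if $\lambda_2$ is nearly constant and $\lambda_1$ is slightly above $n^{-3/2}$, noise is unaffordable at all depths at once. A function of moderate norm, meanwhile, is polynomially cheaper on a short route than on a long one.

We turn this observation into four results.

1. An oracle inequality holds for every covariate distribution, with constants free of the candidate depth and width (Theorem 1).
2. Superfluous layers are removed exactly, whatever the true depth. Under a depth separation condition, the true depth is selected (Theorem 2).
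3. For every regression function with one hidden layer, the layers, the number of nodes and the inputs are all recovered exactly. A small regrouping of the penalty adds the parametric rate (Theorem 3).
4. For the original grouping, we find the exact effect of candidate depth on the rate (Theorem 4).

To our knowledge, these are the first selection consistency results for the depth of a penalized network. Section 2 reviews earlier work, Section 3 states the results, and Section 4 gives two examples. Proofs are in the Appendix.

## 2 Related Work

Norm-based complexity bounds for deep networks can be free of the width and depend only mildly on the depth (Neyshabur et al., 2015; Golowich et al., 2018; Barron and Klusowski, 2019; Nakhleh and Nowak, 2026). They apply most directly to constrained estimators. Guarantees for penalized estimators have used a reparametrized scale (Taheri et al., 2021), clipped penalties (Ohn and Kim, 2022), or parallel subnetworks of fixed width (Zhang and Wang, 2023). Liu et al. (2020) observed that additive penalties weaken with depth, and Jacot (2023) showed that excessive depth changes which function weight decay prefers. We show how the filter and the skip-connections counter this effect.

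Several methods adapt to depth. The closest is AdaNet (Cortes et al., 2017), which connects every layer to the output and has generalization bounds based on depth-dependent penalties on the output weights. Hebiri and Lederer (2020) propose a penalty that removes layers, and Ohn and Lin (2024) obtain adaptive rates by combining variational posteriors over architectures. These works do not show that the selected depth is correct.

Selection consistency is known within a given depth. Dinh and Ho (2020) recover the inputs of a fixed analytic network with an adaptive group lasso, and Sun et al. (2022) study Bayesian selection of connections. For one hidden layer, Li et al. (2023) identify a ReLU network with the lasso under conditions on its weights. Del Grande et al. (2026) prove exact sparse recovery given a nondegenerate dual certificate. We need no such conditions because products of $L_1$-penalized weights behave like a bridge penalty (Hoff, 2017), whose ability to select without asymptotic bias goes back to Knight and Fu (2000).

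Our complexity bound combines known devices. It splits large from small coefficients as for $\ell_q$ balls (Raskutti et al., 2011). It also uses layerwise contraction (Golowich et al., 2018), offset symmetrization (Liang et al., 2015), and an inequality of Vitale (1996), whose statistical use is developed by Mourtada (2023).

## 3 Method

### 3.1 Notation

We observe $n$ independent pairs with $x_i\sim P$ on $[-1,1]^d$ and $y_i=\mu(x_i)+\epsilon_i$. Here $|\mu|\le1$, and $\epsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$, with $\sigma>0$ fixed. Unless called fixed, $d$, $P$, $\mu$ and the architecture may depend on $n$. We assume $\log d=n^{o(1)}$ and set
$$\Lambda=\log(nd),\qquad A=\Lambda^6 .$$

Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical $L_2$ norm and inner product, and $\|\cdot\|_P$ for the population norm. Let $U$ be the uniform distribution on the cube, and let $[f]_B$ be $f$ clipped to $[-B,B]$. Matrix norms $\|\cdot\|_1$ are entrywise, and $\phi(t)=\max(t,0)$. "With high probability" means with probability tending to one.

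### 3.2 Sparse-input hierarchical networks

A SIER-net $f_\theta$ scales its inputs by a filter $\beta$ and passes them through $L-2$ hidden layers with weights $W_1,\dots,W_{L-2}$. Its output is a weighted average of linear read-outs $W_1',\dots,W_{L-1}'$, one from the filtered inputs and one from each hidden layer. Appendix A gives the equations. We study all global minimizers $\hat\theta$ of $\|y-f_\theta\|_n^2+\operatorname{pen}(\theta)$, where
$$\operatorname{pen}(\theta)=\lambda_1\|\beta\|_1+\lambda'\|W_1'\|_1+\lambda_2\Big(\sum_{l=1}^{L-2}\|W_l\|_1+\sum_{l=2}^{L-1}\|W_l'\|_1\Big).$$
Feng and Simon take $\lambda'=\lambda_1$, which we call the *original* grouping. We also consider $\lambda'=\lambda_2$, the *regrouped* penalty. Both have two tuning parameters.

Write $\hat f=f_{\hat\theta}$. A hidden node is *active* if it has a nonzero incoming or outgoing weight. Let $\hat h$ be the index of the deepest hidden layer with an active node, or zero if there is none.

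*Route* $l$ consists of the $l+1$ blocks $\beta,W_1,\dots,W_{l-1},W_l'$. Let $\Pi_l$ be the product of their norms and $\pi_l$ the product of their penalty parameters. Thus $\pi_1=\lambda_1\lambda'$, and $\pi_l=\lambda_1\lambda_2^l$ for $l\ge2$.

**Definition 1.** The penalty parameters are *admissible* if $\lambda_1\le\lambda_2\le1$, $\lambda'\in\{\lambda_1,\lambda_2\}$, and
$$\pi_l\ \ge\ A^3n^{-3/2}(l+1)^{-(l+1)/2}\qquad\text{for } l=1,\dots,L-1 .$$

One choice can be admissible for every $L$. An example is the regrouped penalty with
$$\lambda_1=A^4n^{-3/2},\qquad \lambda_2=(\log\log n)^{-1/2}. \tag{1}$$
Indeed, $\inf_{k>0}\lambda_2^kk^{k/2}=\exp\{-1/(2\mathrm e\lambda_2^2)\}\ge1/A$ for this $\lambda_2$.

#### 3.2.1 Prediction

**Theorem 1.** *Suppose the penalty parameters are admissible, and let*
$$R_n=\inf_\theta\big\{\|f_\theta-\mu\|_P^2+\operatorname{pen}(\theta)\big\}+A/n .$$
*Then, for any sequence of candidate architectures and uniformly over global minimizers,*
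$$\|\hat f-\mu\|_n^2+\|[\hat f]_1-\mu\|_P^2+\operatorname{pen}(\hat\theta)=O_P(R_n).$$

Adding candidate layers or nodes can only decrease $R_n$. The theorem assumes no bound on the weights or biases, and no model for $\mu$.

#### 3.2.2 Layer selection

The *path variation* of a network is the sum, over all input–output paths, of the product of the absolute weights along the path.

**Definition 2.** Fix $h\ge0$. We say $\mu$ *has $h$ hidden layers* if $\mu=f_{\theta_0}$ for a parameter $\theta_0$ in the candidate architecture that uses only the first $h$ hidden layers and whose absolute weights sum to $n^{o(1)}$. We say $\mu$ *needs* $h$ hidden layers if, in addition, there is a fixed $c>0$ such that $\|f-\mu\|_P\ge c$ for every network $f$ with fewer hidden layers and path variation at most $n^{1/4}$.

**Theorem 2.** *Suppose $\mu$ has $h$ hidden layers.*

*(a) Let the parameters be admissible, with $\lambda_2\ge1/\log n$ and $\lambda_1\le n^{-a}$ for a fixed $a>0$. Then $R_n\le\lambda_1^{1/(h+2)}n^{o(1)}$, and $\hat h\le h$ with high probability.*

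*(b) Let $\lambda_1=n^{-1/8}$ and $\lambda_2=1$, under either grouping. If $\mu$ needs $h$ hidden layers, then $\hat h=h$ with high probability.*

The weights in superfluous layers are exactly zero, so no thresholding is involved. The tuning does not depend on $h$, $L$ or the widths. With (1), the squared error is at most $n^{-3/(2h+4)+o(1)}$, a rate governed by the true depth alone.

#### 3.2.3 Recovering the whole structure

Now let $\mu$ be a fixed function of the form
$$\mu=\ell_0+\sum_{k=1}^m\eta_k\,\phi(\ell_k),\qquad \eta_k\in\{-1,1\},\quad m\ge0, \tag{2}$$
where the $\ell_k$ are affine functions of a fixed finite set of coordinates. We require that the sets $\{\ell_k=0\}$, $k\ge1$, be distinct hyperplanes that meet the open cube.

Every one-hidden-layer network can be written this way, by merging nodes with the same hyperplane and absorbing affine terms into $\ell_0$. The number $m$ is then the minimal width. Replacing $\ell_k$ by $-\ell_k$ changes only $\ell_0$, and we call this a change of orientation. Let $S$ be the set of coordinates on which $\mu$ depends.

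**Theorem 3.** *Let $\mu$ satisfy (2), and suppose $P\ge\kappa U$ for a fixed $\kappa>0$. Let the candidate architecture be arbitrary, with $L\ge3$ and at least $m$ nodes in the first hidden layer. Suppose the parameters are admissible and $\lambda_1=o(\lambda_2)$, and put $\tau=(\lambda_1\lambda_2^2)^{1/3}$. There is a constant $C=C(\mu,\sigma,\kappa)$ such that, with high probability, every global minimizer has the following properties.*

*(a) It has exactly $m$ active hidden nodes, all in the first hidden layer, and $\|\hat f-\mu\|_n\le C\tau$.*

*(b) If also $\lambda_2^2=o(\lambda')$, then $\{j:\hat\beta_j\ne0\}=S$ and $\sup_x|\hat f(x)-\mu(x)|\le C\tau$. Moreover, $\hat f$ has the form (2) with all coefficients within $C\tau$ of the true ones, up to order and orientation.*

With the tuning (1), both parts apply and
$$\sup_x|\hat f(x)-\mu(x)|^2\le C\log^{16}(nd)/n .$$
Up to logarithms, this is the rate of an oracle that is told the inputs, the depth and the width.

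The true nodes may be arbitrarily correlated and may outnumber the relevant inputs. The design condition says that $P=\kappa U+(1-\kappa)P'$ with $P'$ arbitrary, so it allows strong nonlinear dependence between relevant and irrelevant covariates.

### 3.3 Hyperparameter tuning

The table lists admissible choices and what Theorem 3 gives for each.

| Grouping | $\lambda_1$ | $\lambda_2$ | $L$ | Recovered | In-sample squared error |
|---|---|---|---|---|---|
| regrouped | $A^4n^{-3/2}$ | $(\log\log n)^{-1/2}$ | any | layers, nodes, inputs | $n^{-1+o(1)}$ |
| original | $\lambda_2^{3/2}$ | $(\log\log n)^{-1/2}$ | any | layers, nodes, inputs | $o(1)$ |
| original | $A^2n^{-3/4}$ | $1$ | any | layers, nodes | $n^{-1/2+o(1)}$ |
| original | $A^2n^{-3/4}$ | $\lambda_1^{1/(L-1)}$ | fixed | layers, nodes | $n^{-1/2-1/(L-1)+o(1)}$ |

The original grouping is slower because its linear route is controlled by $\lambda_1$ alone, which keeps $\lambda_1$ above $n^{-3/4}$. No tuning avoids this loss.

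**Theorem 4.** *Use the original grouping with a fixed $L\ge4$, and let $P=U$ with $d\ge2n$. Let $\mu$ be a fixed function of finitely many coordinates that is not almost everywhere affine. There is $c>0$ such that, with high probability, for all $\lambda_1,\lambda_2>0$ and all global minimizers,*
$$\|\hat f-\mu\|_n^2\ge c\,n^{-1/2-1/(L-1)} .$$

The bound covers data-dependent tuning, and the last row of the table matches it for every nonlinear $\mu$ of the form (2). For the five hidden layers used by Feng and Simon, $L=7$ and the exponent is $2/3$. Regrouping raises it to $1$.

## 4 Examples

### 4.1 A function that needs two hidden layers

Let $P$ be uniform on $\{-1,1\}^d$, and let $s=\lceil\log^2n\rceil\le d/2$. Read the first $2s$ coordinates as bit vectors $a,b\in\{0,1\}^s$, and set $\mu=(-1)^{\sum_i a_ib_i}$. One layer computes $a_ib_i=\phi(a_i+b_i-1)$, and a second computes the parity of their sum with a zigzag of $s$ nodes. So $\mu$ has two hidden layers whenever the first two candidate layers have at least $s$ nodes.

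It also needs two, by the classical argument of Hajnal et al. (1993). Orthogonality of the Hadamard matrix gives $|\mathbb E[\mu\,u(a)v(b)]|\le2^{-s/2}$ whenever $|u|,|v|\le1$. On $[-2,2]$, the function $\phi$ is an affine function plus an absolutely convergent Fourier series, and each exponential of a linear form factorizes over coordinates. Hence a network $f$ with at most one hidden layer and path variation $V$ satisfies
$$|\mathbb E f\mu|\le C(V+|f(0)|)2^{-s/2}.$$
If $\|f-\mu\|_P\le1/2$, then $\mathbb Ef\mu\ge1/2$ and $|f(0)|\le V+3/2$. This is impossible for $V\le n^{1/4}$ and large $n$. Theorem 2(b) therefore gives $\hat h=2$ with high probability.

### 4.2 Strongly correlated covariates

Let $\mu=\max(x_1,x_2)=x_2+\phi(x_1-x_2)$, with $x_1$ and $x_2$ independent and uniform. With probability $0.01$ the other covariates are independent and uniform. Otherwise they all equal $\mu(x)$.

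Each irrelevant covariate then predicts $y$ better than any affine function of $x_1$ and $x_2$, and it is available on the cheapest route. Nevertheless, with the tuning (1), Theorem 3 shows that the fit uses only $x_1$, $x_2$ and one hidden node with high probability.

## 5 Discussion

Two $L_1$ penalties suffice to select a network's architecture, and candidate layers need not cost anything in rate. The analysis suggests one change to SIER-net: the linear skip-connection should be penalized together with the other skip-connections.

The results have limits. They are asymptotic, and they concern global minimizers, which Adam need not find. The error bounds pass to averages of global minimizers by convexity, but we do not analyze ensembles of local minima. Theorem 4 concerns in-sample error.

We recover nodes and inputs only when the truth has at most one hidden layer. For deeper functions we recover the depth under a separation condition. Recovering their widths would require a description of the cheapest deep representation of a function, which we do not have.

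# Appendix

## A Sparse-input hierarchical network definition

The network is
$$z_1=\beta\odot x,\qquad z_{l+1}=\phi(z_lW_l+b_l)\quad(1\le l\le L-2),\qquad f_\theta(x)=\sum_{l=1}^{L-1}\bar\alpha_l\,(z_lW_l'+b_l'),$$
where $\bar\alpha_l=|\alpha_l|/\sum_{l'}|\alpha_{l'}|$. The biases and $\alpha$ are not penalized.

Minimizers exist. The penalty bounds the weights, $\bar\alpha$ lies in a simplex, and the hidden biases can be moved into a bounded set without changing $f_\theta$ on the cube.

We write $g_l=\bar\alpha_l\{z_l(x)-z_l(0)\}W_l'$ for the centered contribution of route $l$, so that $|g_l|\le\Pi_l$. The linear route is $g_1=\nu^\top x$, with $\nu_j=\bar\alpha_1\beta_jW'_{1,j}$.

## B Proofs

Constants $c,C$ may change from line to line and never depend on the candidate architecture, except on the fixed $L$ in Theorem 4. We take $n$ large and write
$$\delta=A/\sqrt n,\qquad r_n=\|\hat f-\mu\|_n,\qquad \hat p=\operatorname{pen}(\hat\theta).$$

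### B.1 The effective number of edges

Consider any feedforward ReLU network with one affine output. A SIER-net is such a network once $\beta$ and $\bar\alpha$ are multiplied into the adjacent edges. Let $V$ be its path variation, so that $|f(x)-f(0)|\le V$. The *flow* $F_e$ of an edge is the total weight of the paths through it. Define
$$D(f)=\sum_e\min(1,\sqrt n\,F_e).$$
Let $\mathcal N$ be the class of networks whose paths have at most $\log n$ edges and which satisfy $V+|f(0)|\le n^3$ and $D\le n$.

For bounded $T\subset\mathbb R^n$, the Gaussian width is $w(T)=\mathbb E\sup_{t\in T}\langle\xi,t\rangle$, with $\xi$ standard normal. It is additive over Minkowski sums and satisfies $w(aT)=|a|w(T)$. By the Sudakov–Fernique inequality, coordinatewise 1-Lipschitz maps do not increase it. We identify functions with their vectors of values on the sample.

**Lemma 1.** *For $1\le M\le2n$ and any design, $\{f\in\mathcal N:D(f)\le M\}$ is covered by at most $\exp(CM\Lambda)$ bounded sets, each of Gaussian width at most $CM\Lambda^{3/2}$.*

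*Proof.* Let $\psi_c(t)=\phi(t+c)-\phi(c)$. This function vanishes at $t=0$ and is 1-Lipschitz in each of $t$ and $c$. For $|t|\le1$, it is unchanged when $c$ is clipped to $[-1,1]$, and $\psi_1(t)=t$.

Discard nodes that lie on no path of positive weight, absorbing constant nodes into the biases. Center each remaining node at its value at $x=0$, and rescale so that the absolute weights entering each hidden node sum to one. This preserves path weights. Each hidden node now computes
$$h_v=\psi_{c_v}\Big(\sum_uw_{uv}h_u\Big),\qquad |h_v|\le1,\quad |c_v|\le1 .$$
Also $F_{uv}=|w_{uv}|O_v$, where $O_v\le n^3$ is the total weight of the paths from $v$ to the output, and $O_{\rm out}=1$.

Let $\mathcal G_1=\{a^\top x:\|a\|_1\le1\}$, and let $\mathcal G_{j+1}$ be the convex hull of the sets $\pm\psi_c(\mathcal G_j)$ with $|c|\le1$. These classes are increasing, and $w(\mathcal G_1)\le\sqrt{2n\log 2d}$. Each set $\pm\psi_c(\mathcal G_j)$ has width at most $w(\mathcal G_j)$ and radius at most $\sqrt n$. Restricting $c$ to a grid of spacing $1/n$ and using Gaussian concentration gives
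$$w(\mathcal G_{j+1})\le w(\mathcal G_j)+C\sqrt{n\log n}.$$
Thus $\mathcal G=\mathcal G_{\lceil\log n\rceil}$ contains all inputs and all $h_v$, and $w(\mathcal G)\le C\sqrt n\,\Lambda^{3/2}$.

Call an edge heavy if $F_e>n^{-1/2}$. There are at most $M$ heavy edges, and the others have total flow at most $Mn^{-1/2}$. The *skeleton* consists of the heavy edges, their endpoints and the output. Round its weights toward zero to multiples of $n^{-8}$, obtaining $\bar w_{uv}$.

The input to a non-input skeleton node $v$ can be written as
$$\sum_{u\to v\text{ heavy}}\bar w_{uv}h_u+t_vq_v,\qquad q_v\in\mathcal G .$$
Here $t_v$ is the total absolute weight of the light edges and rounding remainders entering $v$, rounded up to the grid. If $\bar O_v\le O_v$ is the analogue of $O_v$ in the rounded skeleton, then
$$\sum_vt_v\bar O_v\le Mn^{-1/2}+(3M+1)n^{-5}\le2Mn^{-1/2}. \tag{3}$$
Finally, round the $c_v$ and $f(0)$ to the grid while keeping the functions $q_v$ fixed. This moves the output by at most $(2M+1)n^{-5}$.

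Up to labels of hidden nodes, there are at most $\exp(CM\Lambda)$ choices of skeleton and rounded values. For each choice satisfying (3), form the set of outputs obtained as the $q_v$ range over $\mathcal G$, and enlarge it by $(2M+1)n^{-5}$ in the supremum norm. These sets cover the class.

Let $w_v$ be the width of the set of possible values of node $v$. It is zero at the inputs. Elsewhere, contraction gives
$$w_v\le\sum_u|\bar w_{uv}|w_u+t_v\,w(\mathcal G).$$
Unrolling this recursion and using (3) bounds the width at the output by $2Mn^{-1/2}w(\mathcal G)$. The enlargement adds at most $(2M+1)n^{-4}$. ∎

We use the following inequality of Vitale (1996). For bounded $T\subset\mathbb R^n$,
$$\mathbb E\exp\sup_{t\in T}\big\{\langle\xi,t\rangle-\|t\|_2^2/2\big\}\le\exp w(T). \tag{4}$$

**Lemma 2.** *Let $B\ge1$ be deterministic. With high probability, the following hold.*

*(a) For all $f\in\mathcal N$ and $g\in\{0,\mu\}$,*
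$$2|\langle\epsilon,f-g\rangle_n|\le\tfrac12\|f-g\|_n^2+A\{D(f)+1\}/n .$$

*(b) For all $f\in\mathcal N$,*
$$\|[f]_B-\mu\|_P^2\le3\|f-\mu\|_n^2+B^2\Lambda^4\{D(f)+1\}/n .$$

*(c) Let $f$ be a network whose paths have at most $\log n$ edges, with $f(0)=0$, $|f|\le t$ and $V\le n^3t$. Suppose that, apart from at most $K\le n/2$ edges, its edges have total flow at most $Kt$. Then $|\langle\epsilon,f\rangle_n|\le(K+1)\delta t$.*

*Proof.* For (a) and (b), we treat each dyadic level $D\le M$ and take a union bound over the $O(\log n)$ levels.

(a) Condition on the design. Apply (4) with $t=\pm(f-g)/(2\sigma)$ on each set from Lemma 1, and sum over the sets. This gives
$$\mathbb E\exp\Big(\frac n{4\sigma^2}\sup_f\big\{\pm2\langle\epsilon,f-g\rangle_n-\tfrac12\|f-g\|_n^2\big\}\Big)\le\exp(CM\Lambda^{3/2}).$$
By Markov's inequality, the supremum is at most $CM\Lambda^{3/2}/n$ except with probability $1/n$.

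(b) Let $u=([f]_B-\mu)^2/(4B^2)\in[0,1]$, and add the function $u=0$ to the class. Let $P_n$ be the empirical distribution and $Z=\sup_u(Pu-3P_nu)\ge0$.

Introduce an independent copy $P_n'$, write $P_n'-3P_n=2(P_n'-P_n)-(P_n'+P_n)$, and symmetrize with random signs. Then replace the signs by Gaussians using Jensen's inequality, and use $u\ge u^2$. We obtain
$$\mathbb EZ\le\frac2n\,\mathbb E\sup_u\sum_i\big\{\sqrt{2\pi}\,\xi_iu(x_i)-u(x_i)^2\big\}.$$
The map from $f$ to $u$ is coordinatewise 1-Lipschitz, so the cover of Lemma 1 applies to $u$. Inequality (4), with $t=\sqrt{2/\pi}\,u$, and Jensen's inequality give $\mathbb EZ\le CM\Lambda^{3/2}/n$. Hence $4Z\le\Lambda^4M/(2n)$ except with probability $C\Lambda^{-5/2}$. Since clipping does not increase the empirical error, (b) follows.

(c) Apply (a) with $g=0$ to $f/(t\sqrt n)$. This network lies in $\mathcal N$, has $D\le2K$, and has empirical norm at most $n^{-1/2}$. ∎

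### B.2 Prediction and layer selection

We work on the events of Lemma 2 and on the event $\|y\|_n\le C$. Comparison with the zero network gives $\hat p\le C$ and $\|y-\hat f\|_n\le C$. The arithmetic–geometric mean inequality gives
$$\Pi_l\le\frac{\{\hat p/(l+1)\}^{l+1}}{\pi_l}. \tag{5}$$

Suppose $l\ge2$ and $W_l'\ne0$. Shrink $W_l'$ infinitesimally while adjusting $b_l'$ to keep $\hat f(0)$ fixed. Optimality yields
$$\lambda_2\|W_l'\|_1\le2\langle y-\hat f,g_l\rangle_n. \tag{6}$$
Also, if $l$ is the last route with $W_l'\ne0$, then $W_j=0$ for all $j\ge l$, since these matrices affect only the penalty.

**Lemma 3.** *For admissible parameters, $\hat f\in\mathcal N$, its path variation is $o(n^{3/2})$, and $AD(\hat f)/n\le CA^{-1/2}\hat p$.*

*Proof.* If $l\ge2$ and $W_l'\ne0$, then (6) and Cauchy–Schwarz give $\Pi_l/\|W_l'\|_1\ge c\lambda_2$. Apply the arithmetic–geometric mean inequality to the first $l$ blocks of the route to get $\hat p\ge l(c\pi_l)^{1/l}$. For $l\ge\log n$, admissibility makes this at least $c\sqrt l$, contradicting $\hat p\le C$. So all paths have fewer than $\log n$ edges.

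Fix route $l$ and one of its $l$ blocks other than $\beta$, say $W$. The flow of this route through the entry $(i,j)$ is at most $I_i|W_{ij}|O_j$, where $I_i$ and $O_j$ are the total path weights into $i$ and out of $j$ along the route. The sum $\sum_iI_i$ is at most the product of the norms of the earlier blocks. Likewise, $\sum_jO_j$ is at most the product for the later blocks. By Cauchy–Schwarz,
$$\sum_{i,j}\sqrt{I_i|W_{ij}|O_j}\le\Big(\sum_{i,j}I_iO_j\Big)^{1/2}\|W\|_1^{1/2}\le\sqrt{\Pi_l}.$$
Flows add over routes and the square root is subadditive. With (5) and admissibility, this gives
$$Q:=\sum_e\sqrt{F_e}\le\sum_ll\sqrt{\Pi_l}\le\frac{n^{3/4}}{A^{3/2}}\sum_{k\ge2}k^{1-k/4}\hat p^{k/2}\le C\,\frac{n^{3/4}\hat p}{A^{3/2}}. \tag{7}$$
The claims follow from $D\le n^{1/4}Q$, $V\le Q^2$ and $|\hat f(0)|\le\|\hat f\|_n+V$. ∎

**Proof of Theorem 1.** Compare $\hat\theta$ with any parameter $\theta_0$ and apply Lemma 2(a). This gives
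$$\tfrac12r_n^2+\hat p\le\operatorname{pen}(\theta_0)+\|f_{\theta_0}-\mu\|_n^2-2\langle\epsilon,f_{\theta_0}-\mu\rangle_n+A\{D(\hat f)+1\}/n. \tag{8}$$
By Lemma 3, $AD(\hat f)/n=o(\hat p)$. Choose a deterministic $\theta_0$ that attains the infimum in $R_n$ to within $A/n$. By Markov's inequality, the other terms on the right are $O_P(R_n)$. This bounds $r_n^2+\hat p$. Lemma 2(b) with $B=1$ then bounds the population error. ∎

**Proof of Theorem 2.** (a) Let $k=h+2$ and $u=(\lambda_1/\lambda_2)^{1/k}\le1$. In $\theta_0$, multiply $\beta$ by $u^{-(k-1)}$, each $W_l$ by $u$, and each $W_l'$ with $l\le k-1$ by $u^{k-l}$. Rescale the biases accordingly. The function is unchanged, and its penalty is at most $n^{o(1)}\lambda_2u$.

Admissibility gives $\lambda_1\ge n^{-3/2}$, so the term $A/n$ is smaller than this. Hence $R_n$, and by (8) also $r_n^2+\hat p$, are at most $n^{o(1)}\lambda_1^{1/k}$.

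If $\hat h>h$, then $W_l'\ne0$ for some $l$ with $k\le l<\log n$. The edges of $g_l$ have total flow at most $l\Pi_l$. By (6) and Lemma 2(c),
$$\lambda_2\|W_l'\|_1\le2\{r_n+(l+1)\delta\}\Pi_l .$$
Since $\Pi_l/\|W_l'\|_1\le\hat p^l/(\lambda_1\lambda_2^{l-1})$ and $\hat p<\lambda_2$, we get
$$\lambda_1\le2\{r_n+(l+1)\delta\}(\hat p/\lambda_2)^k\le n^{o(1)}\big(\lambda_1^{1/(2k)}+n^{-1/2}\big)\lambda_1=o(\lambda_1).$$
This is a contradiction.

(b) The tuning is admissible, so (a) gives $\hat h\le h$ and $r_n^2+\hat p\to0$. Every $\pi_l$ is at least $n^{-1/4}$. Thus (5) and the first inequality in (7) give $Q\le n^{1/8}$, so that $V\le n^{1/4}$, $D\le n^{3/8}$ and $|\hat f|\le3n^{1/4}$.

Lemma 2(b) with $B=3n^{1/4}$ now shows that $\|\hat f-\mu\|_P\to0$. Since $\mu$ needs $h$ hidden layers, $\hat h\ge h$. ∎

### B.3 Structure recovery

We first prove two deterministic facts about functions on $[-1,1]^S$. For a network
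$$G(x)=\sum_ia_i\,\phi\Big(\sum_{j\in S}\beta_jW_{ji}x_j+c_i\Big),$$
define the cost of node $i$ as $\omega_i=|a_i|+\|W_{\cdot i}\|_1$, and let $\Omega(G)=\|\beta\|_1+\sum_i\omega_i$. For the function (2), put
$$N_k(\beta)=\sum_{j:\,\partial_j\ell_k\ne0}\frac{|\partial_j\ell_k|}{|\beta_j|},\qquad \Omega^*=\inf_{\beta\in(0,\infty)^S}\Big\{\|\beta\|_1+2\sum_{k=1}^m\sqrt{N_k(\beta)}\Big\}.$$
Given $\beta$, a single balanced node represents $\eta_k\phi(\ell_k)$ at cost $2\sqrt{N_k(\beta)}$.

**Lemma 4.** *Let $G_n$ be networks of arbitrary widths with $\limsup\Omega(G_n)\le\Omega^*$. Suppose the $L_2(U)$ distance from $G_n-\mu$ to the affine functions tends to zero. Along a subsequence, and for some orientation, $G_n$ has $m$ nodes of the form $\eta_k\phi(\hat\ell_k)$ with $\hat\ell_k\to\ell_k$. The costs of these nodes, together with $\|\beta\|_1$, total $\Omega^*-o(1)$.*

*Proof.* Order the nodes by decreasing cost, so that $\omega_i\le C/i$. Node $i$ varies over the cube by at most $C\omega_i^2$. Hence the nodes after the $K$-th vary by at most $C/K$ in total. Clip each bias to the range of the node's linear form, which changes the node only by a constant.

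Along a diagonal subsequence, all parameters converge. The limit is a network $G$ with countably many nodes and $\Omega(G)\le\Omega^*$, and $G_n\to G$ uniformly up to constants. Therefore $G-\mu$ is affine.

In the open cube, the distributional Laplacian of $a\phi(w^\top x+c)$ is $a\|w\|_2$ times surface measure on its hyperplane. These measures are summable in total variation, and those on distinct hyperplanes are mutually singular. So the nodes of $G$ with hyperplane $\{\ell_k=0\}$ have the form $a_i\phi(t_i\ell_k)$, with $\sum_ia_i|t_i|=\eta_k$. Their total cost is at least
$$\sum_i\big\{|a_i|+|t_i|N_k(\beta)\big\}\ge2\sqrt{N_k(\beta)}\sum_i\sqrt{|a_it_i|}\ge2\sqrt{N_k(\beta)}.$$
The last inequality is strict unless exactly one $a_it_i$ is nonzero.

Summing over $k$ gives $\Omega(G)\ge\Omega^*$, so equality holds throughout. Thus $G$ has exactly one node for each $k$, and these nodes and $\beta$ carry all its cost. Their hyperplanes meet the open cube, so their biases were not clipped for large $n$. ∎

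**Lemma 5.** *If $\hat\ell_1,\dots,\hat\ell_m$ are close enough to $\ell_1,\dots,\ell_m$, then for every affine $\hat\ell_0$,*
$$\max_{0\le k\le m}\|\hat\ell_k-\ell_k\|\le C\Big\|\hat\ell_0+\sum_k\eta_k\phi(\hat\ell_k)-\mu\Big\|_U ,$$
*where the norm on the left is any norm on the coefficients.*

*Proof.* Put $\Delta_k=\hat\ell_k-\ell_k$. The function on the right equals
$$\Delta_0+\sum_k\eta_k\mathbf 1\{\ell_k>0\}\Delta_k$$
plus a remainder bounded by $\sum_{k\ge1}|\Delta_k|\mathbf 1\{|\ell_k|\le|\Delta_k|\}$. The $L_2(U)$ norm of the remainder is $o(\max_{k\ge1}\|\Delta_k\|)$.

The displayed linear map is injective. Suppose its value vanishes almost everywhere, and choose a point of $\{\ell_k=0\}$ in the open cube that lies on none of the other hyperplanes. Comparing the two sides of the hyperplane near that point gives $\Delta_k=0$. Then $\Delta_0=0$ as well. An injective linear map on a finite-dimensional space is bounded below, which proves the claim. ∎

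**Proof of Theorem 3.** Use Lemma 2 with $B=\Lambda$. On the events of Section B.2, the argument is deterministic. It suffices to show that any sequence of minimizers has a subsequence along which the conclusions eventually hold. There are finitely many orientations, so the constants will not depend on the subsequence.

Let $\tau_0=\sqrt{\pi_1}$. Under either grouping, admissibility and $\lambda_1=o(\lambda_2)$ give
$$An^{-3/4}=o(\tau_0),\qquad\tau_0=o(\tau),\qquad\delta\le C\tau,\qquad\tau=o(\lambda_2). \tag{9}$$
Define the normalized weights $\lambda_1\beta/\tau$, $\lambda_2W_1/\tau$ and $\lambda_2W_2'/\tau$. Since $\tau^3=\lambda_1\lambda_2^2$, they compute the same route 2, after rescaling the biases. The penalty on these three blocks is $\tau$ times the sum of their normalized norms.

*Step 1: the total penalty.* Fix a positive normalized filter on $S$ that nearly attains $\Omega^*$, and a small $\zeta>0$. Take $\bar\alpha_1=\zeta$ and $\bar\alpha_2=1-\zeta$. Represent the $m$ nodes on route 2 and $\ell_0$ on route 1. The block $W_1'$ then costs $O(\tau_0^2/\tau)=o(\tau)$.

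So $\mu$ has exact representations with penalty $\tau(\Omega^*+o(1))$. By (8) and Lemma 3,
$$\hat p\le\tau(\Omega^*+o(1)),\qquad r_n^2\le C\tau .$$
Then (5) gives $\Pi_2\le C$ and $\sum_{l\ge3}\Pi_l\le C\tau/\lambda_2\to0$.

*Step 2: the error under $U$.* Let $r_U=\|\hat f-\mu\|_U$. Lemma 2(b) and $P\ge\kappa U$ show that $\|[\hat f]_\Lambda-\mu\|_U\to0$, so $U(|\hat f|>2)\to0$.

The nonlinear routes contribute a bounded function. By the symmetry $x\mapsto-x$, it follows that $U(|\nu^\top x|>C)\to0$. Since $\mathbb E_U(\nu^\top x)^4\le3\{\mathbb E_U(\nu^\top x)^2\}^2$, the Paley–Zygmund inequality gives $\|\nu\|_2\le C$, and then $|\hat f(0)|\le C$. Hoeffding's inequality now gives $\|\hat f-[\hat f]_\Lambda\|_U\le1/n$. Therefore
$$r_U^2\le C\big[r_n^2+A\{D(\hat f)+1\}/n\big]\to0. \tag{10}$$

*Step 3: the main nodes.* By Fubini's theorem, the coordinates outside $S$ can be fixed at values for which the restricted function is within $r_U$ of $\mu$ in $L_2(U)$. The fixed coordinates only shift the biases.

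Apply Lemma 4 to the restricted route 2, with normalized weights and with $\bar\alpha_2$ absorbed into the output weights. Absorbing $\bar\alpha_2\le1$ does not increase the cost. We obtain $m$ *main* nodes in the first hidden layer.

Call the following parameters *superfluous*:

- the entries of $\beta$ and the rows of $W_1$ and $W_1'$ outside $S$;
- the weights into and out of the other nodes of the first hidden layer;
- all $W_l$ with $l\ge2$ and all $W_l'$ with $l\ge3$.

Let $\Gamma$ be their total penalty. The remaining parameters have penalty at least $\tau(\Omega^*-o(1))$ by Lemma 4. Step 1 then gives $\Gamma=o(\tau)$.

*Step 4: superfluous flow is quadratic in $\Gamma$.* A path on route 2 that starts outside $S$, or passes through a node that is not main, contains at least two superfluous parameters. In normalized weights, such paths have total weight at most $C(\Gamma/\tau)^2$. For $l\ge3$, all but the first two blocks of route $l$ are superfluous, so
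$$\Pi_l\le C(\lambda_2/\tau)(\Gamma/\lambda_2)^{l-1},\qquad\sum_{l\ge3}l\,\Pi_l\le C\frac{\Gamma^2}{\tau\lambda_2}\le C(\Gamma/\tau)^2 .$$
Hence the superfluous edges outside route 1 have total flow at most $t:=C(\Gamma/\tau)^2$. Note that $\tau t=o(\Gamma)$.

On route 1, $\lambda_1|\beta_j|+\lambda'|W'_{1,j}|\ge2\tau_0\sqrt{|\nu_j|}$. Therefore $\sum_{j\notin S}\sqrt{|\nu_j|}\le\Gamma/\tau_0$. The number of other edges is bounded by a constant, so (9) gives
$$\frac{A\{D(\hat f)+1\}}n\le C\frac An+\delta t+\frac{An^{-3/4}}{\tau_0}\Gamma\le C\tau^2+o(\Gamma). \tag{11}$$

*Step 5: the rate.* The restricted function of Step 3 is within $t$, in supremum norm, of a function $\hat\ell_0+\sum_k\eta_k\phi(\hat\ell_k)$. Here the slopes of $\hat\ell_0$ are $(\nu_j)_{j\in S}$, and the $\hat\ell_k$ come from the main nodes. By Lemma 5, all coefficients are within $C(r_U+t)$ of the true ones.

Construct $\theta_0$ from $\hat\theta$ as follows. Set the superfluous parameters to zero. Multiply each remaining entry of $W_1$ and $W_1'$ by the factor that makes the corresponding slope exact. This factor is $0$ if the true slope is zero, and $1+O(r_U+t)$ otherwise. Finally, choose the biases so that $f_{\theta_0}=\mu$. Then
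$$\operatorname{pen}(\theta_0)\le\hat p-\Gamma+C\tau(r_U+t).$$
Substituting this and (11) into (8) gives
$$\tfrac12r_n^2+(1-o(1))\Gamma\le C\tau r_U+C\tau^2 .$$
With (10) and (11), this implies $r_U^2\le C\tau r_U+C\tau^2$. Hence
$$r_U\le C\tau,\qquad r_n\le C\tau,\qquad\Gamma\le C\tau^2. \tag{12}$$

*Step 6: nodes and layers.* Suppose we set to zero some parameters with total penalty $\Gamma'$, and adjust the intercept so that the new function $\tilde f$ has $\tilde f(0)=\hat f(0)$. With $\Delta=\hat f-\tilde f$, optimality gives
$$\Gamma'\le2\langle y-\hat f,\Delta\rangle_n+\|\Delta\|_n^2. \tag{13}$$

First remove the parameters in the second and third items of Step 3. As in Step 4, $\Delta$ is a network whose supremum norm and total flow are at most $t'=C(\Gamma'/\tau)^2\le C\tau^2$. Lemma 2(c), (12) and (13) give
$$\Gamma'\le C(r_n+\delta+t')t'\le C\tau t'=C\Gamma'^2/\tau\le C\tau\Gamma' .$$
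Since $\tau\to0$, we have $\Gamma'=0$. The main nodes are active, so (a) follows.

*Step 7: inputs.* The condition $\lambda_2^2=o(\lambda')$ is equivalent to $\tau^3=o(\tau_0^2)$. Now remove all superfluous parameters, so that $\Gamma'=\Gamma$. By Step 4, both $\sup|\Delta|$ and the total flow on the removed edges are at most
$$t'=C(\Gamma/\tau_0)^2\le C\tau^4/\tau_0^2=o(\tau).$$

Suppose $\Gamma>0$. Cauchy–Schwarz in (13) gives $\Gamma\le Ct'$. This forces $\Gamma\ge c\tau_0^2$, and so $t'\ge c\tau_0^2\ge n^{-3/2}$.

Represent $\Delta$ by placing the two networks side by side. Its path variation is $o(n^{3/2})\le n^3t'$. Apart from a bounded number of edges, its edges have total flow at most $t'$. So Lemma 2(c) applies, and (13) yields
$$\Gamma\le C\tau t'=C\frac{\tau\Gamma^2}{\tau_0^2}\le C\frac{\tau^3}{\tau_0^2}\Gamma=o(\Gamma).$$
This is a contradiction, so $\Gamma=0$ and $\hat\beta$ vanishes outside $S$.

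Lemma 5 and (12) now give the coefficient and supremum norm bounds. Since $\hat f\to\mu$ uniformly, $\hat f$ depends on every coordinate in $S$. This proves (b). ∎

### B.4 The original grouping

**Proof of Theorem 4.** Let $\tau_*=n^{-(L+1)/(4(L-1))}$. We show that $r_n\ge c\tau_*$. We may assume that $r_n\le r_0$ for a small constant $r_0$, in which case $\|y-\hat f\|_n^2\ge\sigma^2/4$. None of the events below depends on the penalty parameters.

*The parameters cannot be small.* The $n\times2n$ matrix of the first $2n$ covariates has independent, centered, bounded entries. By Bai and Yin (1993), its smallest singular value divided by $\sqrt n$ converges to $(\sqrt2-1)/\sqrt3$. Hence some linear function of these covariates interpolates $y$, with coefficients of $\ell_2$ norm at most $C$ and $\ell_1$ norm at most $C\sqrt n$.

Let $\beta$ be the indicator of these $2n$ coordinates. The interpolant can be placed on any single route $l$ with $\Pi_l\le Cn^{3/2}$, using one node per hidden layer that a large bias keeps in its linear range. After rescaling, its penalty is $(l+1)(\pi_l\Pi_l)^{1/(l+1)}$. By optimality of $\hat\theta$, this is at least $\sigma^2/4$. Taking $l=1$ and $l=L-1$ gives
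$$\lambda_1\ge cn^{-3/4},\qquad\lambda_1\lambda_2^{L-1}\ge cn^{-3/2}.$$
For $2\le l\le L-1$, the product $\pi_l$ is a weighted geometric mean of these two quantities. Thus
$$\pi_l^{1/(l+1)}\ge c\,n^{-\frac{3(L-1+l)}{4(L-1)(l+1)}}\ge c\tau_* .$$

*The penalty cannot be small.* If $\sum_{l\ge2}\Pi_l\ge r_0$, then (5) gives $\hat p\ge c\tau_*$. Otherwise, the affine function $a=\hat f(0)+\nu^\top x$ satisfies $\|a-\mu\|_n\le2r_0$.

Let $\rho\ne0$ be $\mu$ minus its $L_2(U)$ projection onto the affine functions. By Hoeffding's inequality, with high probability the empirical means of all $x_j$, $x_jx_{j'}$, $\rho$, $\rho x_j$, $\rho\mu$ and $\rho^2$ are within $\delta$ of their expectations. Taking empirical inner products of $a$ with $1$, with $x_j$ and with $\rho$ gives, for small $r_0$,
$$|\hat f(0)|\le C+\delta\|\nu\|_1,\qquad\|\nu\|_\infty\le C(1+\delta\|\nu\|_1),\qquad c\le\langle\rho,a\rangle_n\le C\delta(1+\|\nu\|_1).$$
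So $\|\nu\|_1\ge c/\delta$ and $\|\nu\|_\infty\le C\delta\|\nu\|_1$. It follows that
$$\sum_j\sqrt{|\nu_j|}\ge\|\nu\|_1\big/\sqrt{\|\nu\|_\infty}\ge c/\delta .$$
Thus $\hat p\ge c\lambda_1/\delta\ge cn^{-1/4}/A\ge\tau_*$ in this case too.

*The penalty forces shrinkage.* Consider the following $L$ groups of blocks:

- $\{\beta\}$;
- $\{W_j,W_1',\dots,W_j'\}$ for each $j\le L-2$;
- $\{W_1',\dots,W_{L-1}'\}$.

Each group meets every route exactly once. Multiplying a group and the appropriate biases by $t>0$ therefore multiplies $\hat f$ by $t$. Stationarity at $t=1$ shows that the penalty of each group equals $2\langle y-\hat f,\hat f\rangle_n$. The groups cover all blocks, so with high probability
$$\hat p\le2L\langle y-\hat f,\hat f\rangle_n\le2L\big\{\langle\epsilon,\mu\rangle_n+\|\epsilon-\mu\|_n\,r_n\big\}\le C(\delta+r_n).$$
For $L\ge4$ we have $\delta=o(\tau_*)$. Hence $r_n\ge c\tau_*$. ∎
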